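\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathbb H}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\toP}{\overset{p}{\longrightarrow}}

\begin{document}

\title{An empirical likelihood portmanteau test for autoregressive moving average models without variance or centering conditions on the innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Portmanteau tests for autoregressive moving average (ARMA) models with heavy-tailed heteroscedastic errors usually require the standardized innovation to have either zero mean and finite variance, or zero median and a density. This paper constructs a weighted empirical likelihood test that needs neither, and that fits no volatility model. For stationary ARMA-GARCH models, its null limit is chi-squared for every integrable innovation law that takes both signs. If the law has a bounded density, a moment of any positive order is enough. The test has nontrivial power against serial correlation of order $n^{-1/2}$ in every tested direction. An example shows that the existing weighted empirical likelihood test can fail completely once the innovation variance is infinite.
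\end{abstract}

{\it Keywords: ARMA model; GARCH process; diagnostic checking; jackknife empirical likelihood; heavy tails; skewness}

\section{Introduction}

Let $X_1,\dots,X_n$ be observations from the stationary ARMA($p,q$) model
\begin{equation}\label{model}
X_t=\mu+\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\psi_ju_{t-j}+u_t .
\end{equation}
A portmanteau test asks whether any serial correlation is left in the errors $u_t$. The tests of Box and Pierce (1970) and Ljung and Box (1978) were designed for independent and identically distributed (i.i.d.) errors with finite variance. Francq, Roy and Zako\"ian (2005) and Zhu (2016) treated dependent errors with more than four moments, and Lin and McLeod (2008) treated i.i.d.\ stable errors.

For financial series, a more realistic description of adequate errors is $u_t=\ve_t$, where
\begin{equation}\label{scale}
\ve_t=\sigma_t\eta_t ,
\end{equation}
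the $\eta_t$ are i.i.d., and $\sigma_t>0$ depends on the past. The leading case is the GARCH process
\begin{equation}\label{garch}
\sigma_t^2=\omega+\sum_{i=1}^{r_1}a_i\ve_{t-i}^2+\sum_{j=1}^{r_2}b_j\sigma_{t-j}^2 .
\end{equation}
Liu, Fan, Zhang and Liu (2022, Theorem 2) obtained a $\chi^2_m$ limit for a weighted empirical likelihood (WeL) statistic based on $m$ lags under \eqref{model}--\eqref{garch}. Fan et al.\ (2023) developed similar tests for factor models. The weights allow $E\sigma_t^2=\infty$. They depend only on the past, however, and cannot control $\eta_t$, so the theorem keeps the conditions $E\eta_t=0$ and $E\eta_t^2=1$.

A bounded score controls $\eta_t$, but if $\eta_t$ is skewed, the conditional mean of the score generally varies with $\sigma_t$. Existing robust methods avoid this bias by other restrictions. The sign-based portmanteau test of Zhu and Ling (2015) requires a density and a zero median, and the latter is doubtful for some financial series (Ma et al., 2022). Wang et al.\ (2025) assume symmetry and a parametric volatility. She, Dai and Ling (2025) removed the zero median condition from the estimation of AR models by treating $P(\ve_t\le0)$ as a parameter. They require a smooth conditional density that is positive everywhere, and they exclude i.i.d.\ errors when there is an intercept. None of these methods covers all the innovation laws of Liu et al.\ (2022).

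This paper removes both $E\eta_t=0$ and $E\eta_t^2=1$ without asking for a density, a zero median or symmetry in return. It also lets the volatility be unspecified and derives the local power. A new statistic is needed for this, because the WeL statistic can diverge under the null hypothesis when $E\eta_t=0$ and $E\eta_t^2=\infty$. Our statistic uses pairs of residuals of opposite sign, through their product only. The two volatilities then enter symmetrically, and we obtain a bounded, smooth estimating function that is exactly unbiased.

Several ingredients are borrowed. Self-weighting follows Ling (2007), with essentially the weights of Liu et al.\ (2022). Antisymmetric comparisons of pairs were used for censored regression by Honor\'e and Powell (1994). That heteroscedasticity identifies the intercept without a centering condition was shown by She, Dai and Ling (2025). We use a complete family of instruments as in Bierens (1982) and Dom\'inguez and Lobato (2004), generated by a Gaussian kernel as in Christmann and Steinwart (2010). The view of a portmanteau test as a score test goes back to Godfrey (1979). Nuisance parameters are removed by the projection of Neyman (1959), and the calibration is a form of the jackknife empirical likelihood of Jing, Yuan and Zhou (2009).

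Section 2 defines the test and states its limit distributions. Section 3 gives the example in which the WeL test fails, and Section 4 concludes. All proofs are in the Appendix.

\section{Methodology and main results}

Write $\theta=(\mu,\vartheta)$ with $\vartheta=(\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q)$, and put $\phi(\zeta)=1-\sum_i\phi_i\zeta^i$ and $\psi(\zeta)=1+\sum_j\psi_j\zeta^j$. The true value is $\theta_0=(\mu_0,\vartheta_0)$, with polynomials $\phi_0(\cdot)$ and $\psi_0(\cdot)$. Fix integers $m\ge1$ and $k\ge0$. With $\ve_t$ as in \eqref{scale} and $c\in\mathbb R^m$, we consider
\[
\mathcal H_0:\ u_t=\ve_t\qquad\text{and}\qquad
\mathcal H_{1n}:\ u_t=\ve_t+n^{-1/2}\sum_{l=1}^mc_l\,\ve_{t-k-l}.
\]
The usual choice is $k=0$, which gives the lags $1,\dots,m$. A positive $k$ is needed only if the model is overfitted, since it then absorbs part of the correlation at the first lags.

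\subsection{The test statistic}

Let $x^\pm=\max(\pm x,0)$, and define
\[
h(x)=\frac{x^2}{1+x^2},\qquad K(x,y)=h(x^+y^-)-h(x^-y^+).
\]
For $\sigma,\sigma'>0$, the function $K(\sigma x,\sigma'y)=h(\sigma\sigma'x^+y^-)-h(\sigma\sigma'x^-y^+)$ changes sign when $x$ and $y$ are exchanged. Hence, if $\eta$ and $\eta'$ are i.i.d.\ with any law,
\begin{equation}\label{key}
EK(\sigma\eta,\sigma'\eta')=0\qquad\text{for all }\sigma,\sigma'>0 .
\end{equation}

Quantities with a tilde are computed with all observations and residuals before time 1 set to zero. For $\beta=(\theta,\gamma)$ with $\gamma\in\mathbb R^m$, let
\[
\tilde\ve_t(\theta)=X_t-\mu-\sum_{i=1}^p\phi_iX_{t-i}-\sum_{j=1}^q\psi_j\tilde\ve_{t-j}(\theta),\qquad
\tilde\ve_t(\beta)=\tilde\ve_t(\theta)-\sum_{l=1}^m\gamma_l\tilde\ve_{t-k-l}(\theta).
\]
With $\pi_i=e^{-\log^2(i+1)}$, define the weights and instruments by
\[
w_t=1+\sum_{i\ge0}\pi_i|X_{t-i}|,\quad v_t=w_{t-1}^{-1},\quad
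x_t=(2^{-j}\arctan X_{t-j})_{j\ge1},\quad z_t=\Phi(x_t).
\]
Here $\Phi(x)=e^{-\|x\|^2/2}(x^\alpha/\sqrt{\alpha!})_\alpha$, where $\alpha$ runs over the finitely supported multi-indices. Thus $z_t$ is a unit vector in a space $\HH$ of square summable sequences, and $\langle z_t,z_s\rangle=\exp(-\|x_t-x_s\|^2/2)$. Only these inner products are needed in the computation. Put
\[
g_n(\beta)=\frac1{n^2}\sum_{t,s=1}^n\tilde v_t\tilde v_s\tilde z_t\,K\{\tilde\ve_t(\beta),\tilde\ve_s(\beta)\},\qquad
B_n(\theta)=\min_{\pm}\frac1n\sum_{t=1}^n\tilde v_t\,h\{\tilde\ve_t(\theta)^\pm\}.
\]
Choose positive $\tau_n\to0$ with $n\tau_n^4\to\infty$, for example a multiple of $n^{-1/5}$. The test has three steps.

First, let $\hat\theta$ be a measurable minimizer over the parameter space $\Theta$ of
\begin{equation}\label{pilot}
\|g_n(\theta,0)\|-\tau_nB_n(\theta),
\end{equation}
and put $\hat\beta=(\hat\theta,0)$ and $\hat\ve_t=\tilde\ve_t(\hat\theta)$. The second term excludes the trivial zeros of $g_n$ at which all residuals have the same sign.

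Second, let $\mathbf e_0,\dots,\mathbf e_{p+q+m}$ be the coordinate vectors for $\beta$, with $\mathbf e_0$ corresponding to $\mu$, and set
\[
\hat\Gamma_j=\{g_n(\hat\beta+\tau_n\mathbf e_j)-g_n(\hat\beta)\}/\tau_n .
\]
Let $\hat\Pi$ be the orthogonal projection on the span of $\hat\Gamma_1,\dots,\hat\Gamma_{p+q}$, with $\hat\Gamma_0$ added if $\|\hat\Gamma_0\|>\tau_n$. Put $\hat R_l=\hat\Gamma_{p+q+l}-\hat\Pi\hat\Gamma_{p+q+l}$ for $l=1,\dots,m$.

Third, form the pseudo-values
\[
Z_t=\big(\langle\hat R_l,\hat D_t-g_n(\hat\beta)\rangle\big)_{l=1}^m,\qquad
\hat D_t=\frac1n\sum_{s=1}^n\tilde v_t\tilde v_s(\tilde z_t-\tilde z_s)K(\hat\ve_t,\hat\ve_s),
\]
and the log-empirical likelihood ratio
\[
\ell_n=-2\log\sup\Big\{\prod_{t=1}^n(np_t):\ p_t\ge0,\ \sum_{t=1}^np_t=1,\ \sum_{t=1}^np_tZ_t=0\Big\},
\]
with $\ell_n=\infty$ if the constraints cannot be met.

\begin{remark}
Other choices of $h$ lead to familiar scores. If $h(x)=x$, then $x\mapsto EK(x,\ve_t)$ is an expectile score (Newey and Powell, 1987). It is proportional to the least squares score used by Liu et al.\ (2022) when $E\ve_t=0$. If $h(x)=I(x>0)$ and $\ve_t$ is continuous, it is the quantile score at the level $P(\ve_t\le0)$ used by She, Dai and Ling (2025). The first is unbounded and the second is discontinuous.
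\end{remark}

\subsection{Innovations with unspecified volatility}

Let $\F_t$ be the sigma field generated by $\{\ve_s:s\le t\}$. We call a variable \emph{linear} if it has the form $\alpha_0+\sum_{j\ge1}\alpha_j\ve_{t-j}$ with geometrically decaying constants $\alpha_j$. In the following conditions, $w_t$ is computed under $\mathcal H_0$.
\begin{itemize}
\item[\textbf{(C1)}] $\theta_0\in\Theta=I\times\Theta_1$, where $I$ is a compact interval and $\Theta_1$ is compact. On $\Theta$, $\phi(\zeta)\psi(\zeta)\ne0$ for $|\zeta|\le1$. The polynomials $\phi_0$ and $\psi_0$ are coprime, and $\deg\phi_0=p$ or $\deg\psi_0=q$. Also, $k\ge p+q-\deg(\phi_0\psi_0)$.

\item[\textbf{(C2)}] $\{(\sigma_t,\eta_t)\}$ is strictly stationary and ergodic, $\sigma_t>0$ is $\F_{t-1}$-measurable, and $\eta_t$ is independent of $\F_{t-1}$. Moreover, $P(\eta_t>0)P(\eta_t<0)>0$ and $E|\ve_t|^\iota<\infty$ for some $\iota\in(0,1]$.

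\item[\textbf{(C3)}] If $\sigma_t$ is almost surely equal to a linear variable, then $\alpha_j=0$ for all $j\ge1$.

\item[\textbf{(C4)}] Either (a) $E|\eta_t|<\infty$ and $E(\sigma_t/w_{t-1})<\infty$, or (b) $\eta_t$ has a bounded density and $E\sigma_t^{-1}<\infty$.
\end{itemize}

\begin{theorem}\label{th1}
Let Conditions \textbf{(C1)}--\textbf{(C4)} hold, and let $n\to\infty$.
\begin{itemize}
\item[(i)] Under $\mathcal H_0$, $\ell_n\tod\chi_m^2$.
\item[(ii)] Under $\mathcal H_{1n}$, $\ell_n$ converges in distribution to a noncentral $\chi^2_m$ variable with noncentrality $c^\top W\Sigma^{-1}Wc$. The matrices $W$ and $\Sigma$, defined in \eqref{WS}, are positive definite and do not depend on $c$.
\end{itemize}
\end{theorem}

The test that rejects when $\ell_n$ exceeds the $(1-a)$-quantile of $\chi_m^2$ therefore has limiting level $a$, and limiting power greater than $a$ for every $c\ne0$.

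\begin{remark}
The condition on $k$ holds with $k=0$ if both polynomials have full degree, and it always holds with $k=\max(p,q)$. Condition \textbf{(C3)} allows constant $\sigma_t$. It is automatic if the support of $\eta_t$ is unbounded in both directions, because $\sigma_t>0$. It excludes a real lack of identification: if $\sigma_t=1+\alpha\ve_{t-1}$, then $\ve_t+x\alpha\ve_{t-1}=\sigma_t(\eta_t+x)-x$, so a correlated error again has the form \eqref{scale} up to an intercept.
\end{remark}

\begin{remark}
No mixing rate, rank condition or nonsingularity condition is assumed. If $\sigma_t$ is constant, then $\mu$ is not identified, since $\eta_t$ is not centered. The theorem covers this case, and the user need not know whether it occurs.
\end{remark}

\subsection{GARCH innovations}

Now let $\sigma_t$ follow \eqref{garch}, with $\omega>0$, $a_1>0$ and the other coefficients nonnegative. The vector $\mathbf s_t=(\sigma_t^2,\dots,\sigma_{t-r_2+1}^2,\ve_{t-1}^2,\dots,\ve_{t-r_1+1}^2)^\top$, with $r_2\ge1$ without loss of generality, satisfies
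\[
\mathbf s_{t+1}=\mathbf A_t\mathbf s_t+(\omega,0,\dots,0)^\top ,
\]
where the matrix $\mathbf A_t$ is affine in $\eta_t^2$. Its Lyapunov exponent is $\nu^*=\inf_NN^{-1}E\log\|\mathbf A_N\cdots\mathbf A_1\|$.

\begin{theorem}\label{th2}
Let the $\eta_t$ be i.i.d.\ with $P(\eta_t>0)P(\eta_t<0)>0$. Suppose that $E|\eta_t|<\infty$, or that $\eta_t$ has a bounded density and a finite absolute moment of some positive order. If \textbf{(C1)} holds and $\nu^*<0$, then both conclusions of Theorem \ref{th1} hold for the stationary solution of \eqref{scale}--\eqref{garch}.
\end{theorem}

\begin{remark}
A law with mean zero and variance one is integrable and takes both signs. So Theorem \ref{th2} covers every stationary, invertible ARMA-GARCH process in Theorem 2 of Liu et al.\ (2022). It also covers laws with nonzero mean, integrable discrete laws with infinite variance, every Student law, and every stable law that takes both signs, whatever its index and skewness.
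\end{remark}

\section{A comparison example}

We show that Theorem \ref{th2} is false for the WeL statistic, even if the zero mean condition is kept. Let $y_j=2^{6^j}$ for $j\ge1$, and let
\[
P(\eta_t=-1)=c_*,\qquad P(\eta_t=y_j)=c_*2^{-j}/y_j,
\]
where $c_*$ is the normalizing constant. Then $E\eta_t=0$ and $E\eta_t^2=\infty$. Take
\begin{equation}\label{ex}
X_t=\ve_t=\sigma_t\eta_t,\qquad\sigma_t^2=1+\ve_{t-1}^2/2 .
\end{equation}
Here $\nu^*=E\log(\eta_t^2/2)\le(\log64)/32-\log2<0$.

For $p=q=0$ and $m=1$, the WeL statistic $\tilde\ell(0)$ of Liu et al.\ (2022) is the infimum over $\mu\in I$ of the log-empirical likelihood ratio for a zero mean of $(X_t-\mu)V_t(\mu,M)$, $2\le t\le n$. Up to the sign of one coordinate,
\[
V_t(\mu,M)=\Big(\frac1{\bar w_{t-1}^2},\ \frac{X_{t-1}-\mu}{\bar w_{t-1}\bar w_{t-2}}\Big)^\top,\qquad
\bar w_t=\max\Big\{M,\sum_{i=0}^t\pi_i|X_{t-i}|\Big\},
\]
where $M$ is the 90\% sample quantile of the $|X_t|$. Let $I$ be any compact interval containing zero.

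\begin{proposition}\label{prop}
For the correctly specified model \eqref{ex}, $\tilde\ell(0)\toP\infty$ along the sample sizes $n_j=y_j^5$. The same holds if $M\ge1$ is fixed.
\end{proposition}

Along this subsequence the WeL test rejects a true null hypothesis with probability tending to one. For the same process, Theorem \ref{th2} gives $\ell_n\tod\chi^2_1$ along the whole sequence.

\section{Concluding discussions}

A chi-squared portmanteau test with power at the rate $n^{-1/2}$ is available for ARMA models with heteroscedastic errors, even if the standardized innovation has infinite variance and an unknown center. The identity \eqref{key} takes the place of the zero mean or zero median condition.

The results have limits. They hold for each fixed process and fixed $m$, and we do not claim uniformity as $\sigma_t$ approaches a constant. They do not cover laws that have neither a mean nor a bounded density. They use the product form \eqref{scale} and stationarity, which the estimation theory of She, Dai and Ling (2025) does not need. Finally, $h$ and the instruments were not chosen for efficiency, and finite-sample behavior, including the choice of $\tau_n$, has not been studied here.

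\section*{Appendix: Proofs of the main results}

We work under $\mathcal H_{1n}$, which contains $\mathcal H_0$ as the case $c=0$. Throughout, $n$ is large, $C<\infty$ and $\rho\in(0,1)$ are generic constants, and $\kappa=\iota/2$.

From now on $X_t,w_t,v_t,x_t,z_t$ refer to the process under $\mathcal H_0$. By \textbf{(C1)}--\textbf{(C2)}, $X_t$ and $w_t$ have finite absolute moments of order $\iota$, and $x_t$ generates $\F_{t-1}$ up to null sets. The observed process is
\[
X_{nt}=X_t+\lambda_nY_t,\qquad\lambda_n=n^{-1/2},\qquad Y_t=\sum_{l=1}^mc_l\{X_{t-k-l}-\mu_0/\phi_0(1)\}.
\]
Let $w_{nt},v_{nt},z_{nt}$ be computed from its infinite past. With $\mathsf L$ the lag operator and $b=(\theta,\gamma,\lambda)$, put
\[
e_t(b)=\Big(1-\sum_{l=1}^m\gamma_l\mathsf L^{k+l}\Big)\psi(\mathsf L)^{-1}\{\phi(\mathsf L)(X_t+\lambda Y_t)-\mu\},\qquad
\delta_t(b)=e_t(b)-\ve_t .
\]
We abbreviate $(\theta,0,0)$ to $\theta$. The argument $b$ ranges over a finite union $\U$ of closed cubes whose interiors cover $\Theta\times\{0\}\times\{0\}$, and on which $\psi$ has no zero in the closed unit disc. Lipschitz and H\"older bounds are understood on each cube.

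A prime denotes an independent copy of the whole process, and $E'$ integrates over that copy. We drop the time index inside expectations. For nonrandom arguments, let
\[
H(\sigma,d,\sigma',d')=EK(\sigma\eta+d,\sigma'\eta'+d'),
\]
and define
\begin{align*}
G_n(b)&=n^{-2}\sum_{t,s}v_{nt}v_{ns}z_{nt}K\{e_t(b),e_s(b)\},\\
\bar G_n(b)&=n^{-2}\sum_{t,s}v_{nt}v_{ns}z_{nt}H\{\sigma_t,\delta_t(b),\sigma_s,\delta_s(b)\},\\
G(b)&=E\big[vv'zH\{\sigma,\delta(b),\sigma',\delta'(b)\}\big],\qquad
B(\theta)=\min_\pm E\big[vh\{e(\theta)^\pm\}\big].
\end{align*}

We distinguish \emph{Case I}, in which $\sigma_t$ is not constant, from \emph{Case II}, in which it is. In Case I put $\theta_*=\theta_0$. In Case II, note that
\[
e_t(\mu,\vartheta_0)=\ve_t+(\mu_0-\mu)/\psi_0(1),\qquad\psi_0(1)>0 .
\]
The two expectations defining $B(\mu,\vartheta_0)$ are continuous in $\mu$. They are monotone in opposite directions, strictly so where positive, and $B(\theta_0)>0$. Hence $B(\cdot,\vartheta_0)$ has a unique maximizer $\mu_*$ on $I$, and we put $\theta_*=(\mu_*,\vartheta_0)$. In both cases
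\[
\ve_t^*:=e_t(\theta_*)=\sigma_t\eta_t^*,
\]
where $\eta_t^*-\eta_t$ is a constant. Since $B(\theta_*)>0$, $\eta_t^*$ takes both signs.

The proof of Theorem \ref{th1} rests on five lemmas.

\begin{lemma}\label{l1}
Under the conditions of Theorem \ref{th1}:
\begin{itemize}
\item[(i)] $\delta_t(b)$ is $\F_{t-1}$-measurable, and $|\delta_t(b)|+\|\nabla\delta_t(b)\|\le Cw_{t-1}$ on $\U$.
\item[(ii)] $r_{nt}=|v_{nt}/v_t-1|+\|z_{nt}-z_t\|$ is bounded by $C$ and tends to zero almost surely for each $t$.
\item[(iii)] $\sum_{t=1}^n\{|\tilde v_t-v_{nt}|+\|\tilde z_t-z_{nt}\|+\sup_\beta|\tilde\ve_t(\beta)-e_t(\beta,\lambda_n)|^\kappa\}=O_p(1)$, and $\sup_\beta\|g_n(\beta)-G_n(\beta,\lambda_n)\|=O_p(n^{-1})$. The suprema are over $(\beta,\lambda_n)\in\U$.
\item[(iv)] $B_n$ and $B$ are Lipschitz with constant $C$, and $\sup_\Theta|B_n-B|\toP0$.
\end{itemize}
\end{lemma}

\begin{proof}
The coefficient of $X_t$ is one in both $e_t(b)$ and $\ve_t$. So $\delta_t(b)$ is an affine function of $X_{t-1},X_{t-2},\dots$. By Cauchy's estimates and compactness, the coefficient of $X_{t-j}$ and its gradient are bounded by $C\rho^j$. Since $\rho^j\le C\pi_{j-1}$, part (i) follows.

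For fixed $j$, the ratio $\pi_i/\pi_{i+j}$ is bounded in $i$, so $|w_{nt}-w_t|\le C\lambda_nw_t$. Also $\|\Phi(x)-\Phi(y)\|\le\|x-y\|$. Dominated convergence over the coordinates of $x_t$ gives (ii).

The three terms in (iii) are bounded, respectively, by
\[
\sum_{i\ge t-1}\pi_i^\kappa|X_{n,t-1-i}|^\kappa,\qquad C2^{-t},\qquad C\sum_{j\ge t}\rho^{j}(1+|X_{n,t-j}|^\kappa).
\]
Their expectations are summable in $t$, uniformly in $n$. The function $h$ is 1-Lipschitz with values in $[0,1]$. Hence $|K|\le1$ and $|K(x,y)-K(\bar x,y)|\le2|y|^\kappa|x-\bar x|^\kappa$, and likewise in the second argument. Together with $n^{-1}\sum_t\sup_b|e_t(b)|^\kappa=O_p(1)$, this proves (iii).

As in (i), $\tilde v_t\|\nabla\tilde\ve_t(\theta)\|\le C$, which gives the Lipschitz bounds in (iv). Pointwise convergence follows from (i)--(iii) and the ergodic theorem. The Lipschitz bounds make it uniform.
\end{proof}

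\begin{lemma}\label{l2}
Under the conditions of Theorem \ref{th1}, $\bar G_n$ and $G$ are continuously differentiable, and
\[
\sup_{\U}\{\|\bar G_n-G\|+\|\nabla\bar G_n-\nabla G\|\}\toP0 .
\]
\end{lemma}

\begin{proof}
Write $\dot h$ for the derivative of $h$. Since $\dot h(0)=0$, $K$ has the continuous partial derivatives
\begin{equation}\label{dK}
\partial_1K(x,y)=|y|\dot h\{(xy)^-\},\qquad\partial_2K(x,y)=-|x|\dot h\{(xy)^-\}.
\end{equation}
Note that $0\le\partial_1K\le|y|$ and $\int\partial_1K(x,y)\,dx\le1$. Put $H_i=E\,\partial_iK(\sigma\eta+d,\sigma'\eta'+d')$.

Under \textbf{(C4)}(a), $H_1\le\sigma'E|\eta|+|d'|$, and $H_1$ is continuous by dominated convergence. Under \textbf{(C4)}(b), the function $(\sigma,d,y)\mapsto E\,\partial_1K(\sigma\eta+d,y)$ is continuous by the first bound on $\partial_1K$, and is at most $C/\sigma$ by the second. Integrating over $\eta'$ shows that $H_1$ is continuous and at most $C/\sigma$. The same arguments apply to $H_2$. By Tonelli's theorem, $H_1$ and $H_2$ are the partial derivatives of $H$ in $d$ and $d'$.

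Let $N_t=1+v_t\sigma_t$ under (a) and $N_t=1+\sigma_t^{-1}$ under (b), so that $EN_t<\infty$. By Lemma \ref{l1}(i), at the arguments $(\sigma,\delta(b),\sigma',\delta'(b))$,
\begin{equation}\label{env}
vv'\{|H|+|H_1|\,\|\nabla\delta(b)\|+|H_2|\,\|\nabla\delta'(b)\|\}\le C(N+N').
\end{equation}
This proves differentiability. It also shows that replacing $(v_{nt},z_{nt})$ by $(v_t,z_t)$ changes $\bar G_n$ and its gradient by at most $Cn^{-2}\sum_{t,s}(r_{nt}+r_{ns})(N_t+N_s)$. This is $o_p(1)$ by stationarity, because $E(r_{n1}N_1)\to0$.

After this replacement we use the weak convergence argument for ergodic V-statistics; compare Aaronson et al.\ (1996). The elements $T_t=(v_t,z_t,\sigma_t,\delta_t(\cdot),\nabla\delta_t(\cdot))$ form a stationary ergodic sequence in a Polish space. Almost surely, their empirical law $P_n$ converges weakly to their law $P$, and $\int N\,dP_n\to EN$. Then $P_n\otimes P_n$ converges weakly to $P\otimes P$. The summand of $\bar G_n$ and its gradient form a continuous function of $(T_t,T_s)$, with values in a separable space of continuous functions on $\U$ under the supremum norm. By \eqref{env}, its norm is uniformly integrable under $P_n\otimes P_n$. Skorokhod's representation and Vitali's theorem now give convergence of the integrals in that norm.
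\end{proof}

\begin{lemma}\label{l3}
Under the conditions of Theorem \ref{th1}:
\begin{itemize}
\item[(i)] If $d_t=\alpha_0+\sum_{j\ge1}\alpha_j\ve_{t-j}$ is linear and $d_t/\sigma_t$ is constant, then $\alpha_j=0$ for $j\ge1$. In Case I, also $\alpha_0=0$.
\item[(ii)] Let $A$ be a real antisymmetric function of $(x_t,x_t')$ with $E(vv'|A|)<\infty$ and $E(vv'zA)=0$. Then $E\{vv'(y-y')A\}=0$ for every bounded $\F_{t-1}$-measurable $y$.
\item[(iii)] If $\theta\in\Theta$, $G(\theta)=0$ and $B(\theta)\ge B(\theta_*)$, then $\theta=\theta_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If the constant is nonzero, use \textbf{(C3)}. If it is zero and $j\ge1$ is the first index with $\alpha_j\ne0$, then $\eta_{t-j}$ is $\F_{t-j-1}$-measurable. It is then degenerate, contrary to \textbf{(C2)}. Thus $d_t=\alpha_0$, and in Case I the ratio $\alpha_0/\sigma_t$ is constant only if $\alpha_0=0$.

(ii) The variable $U=vE'(v'A)$ is an integrable function of $x_t$, and $E(Ue^{-\|x_t\|^2/2}x_t^\alpha)=0$ for every multi-index $\alpha$. The values of $x_t$ lie in a compact set, on which polynomials are dense in the continuous functions by the Stone--Weierstrass theorem. Hence $U=0$ almost surely, and $E(vv'yA)=0$. Exchanging the two copies gives $E(vv'y'A)=0$.

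(iii) Put $a=\delta(\theta)/\sigma$ and $A=H(\sigma,\sigma a,\sigma',\sigma'a')$. By \eqref{dK}, $A$ is nondecreasing in $a$ and nonincreasing in $a'$. By \eqref{key}, it vanishes when $a=a'$. So $(\arctan a-\arctan a')A\ge0$, and (ii) with $y=\arctan a$ shows that $A=0$ almost surely.

Let $J=(j_-,j_+)$ be the nonempty open interval of those $x$ for which $\eta+x$ takes both signs. If $a'<x<a$ and $x\in J$, then
\[
A\ge H(\sigma,\sigma a,\sigma',\sigma'x)>H(\sigma,\sigma x,\sigma',\sigma'x)=0,
\]
because $K$ increases strictly in its first argument on the event $\eta+x>0>\eta'+x$. Therefore $P(a>x)P(a<x)=0$ for every $x\in J$. In other words, $J$ does not meet $(a_-,a_+)$, where $a_-$ and $a_+$ are the essential infimum and supremum of $a$.

On the other hand, $B(\theta)>0$ means that $\eta+a$ takes both signs, so $a_+>j_-$ and $a_-<j_+$. The two intervals would thus meet if $a_-<a_+$. Hence $a$ is constant.

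Up to an additive constant, $\delta_t(\theta)=\{(\phi\psi_0/\psi\phi_0)(\mathsf L)-1\}\ve_t$. Part (i) gives $\phi\psi_0=\psi\phi_0$, so $\vartheta=\vartheta_0$ by \textbf{(C1)}. In Case I, part (i) also gives $\mu=\mu_0$. In Case II, $\mu=\mu_*$ because $\mu_*$ is the unique maximizer of $B(\cdot,\vartheta_0)$.
\end{proof}

Define
\[
D_t=v_tE'\{v'(z_t-z')K(\ve_t^*,\ve^{*\prime})\},\qquad S_n=n^{-1/2}\sum_{t=1}^nD_t .
\]
Conditioning on both pasts and using \eqref{key} gives $E(D_t\mid\F_{t-1})=0$. So $\{D_t\}$ is a bounded, stationary, ergodic martingale difference sequence in $\HH$, and $S_n=O_p(1)$.

\begin{lemma}\label{l4}
Under the conditions of Theorem \ref{th1}, the process $\nu_n=\sqrt n(G_n-\bar G_n)$ satisfies $\sup_\U\|\nu_n\|=O_p(1)$. Moreover, $\nu_n(b_n)=S_n+o_p(1)$ for any random $b_n\toP(\theta_*,0,0)$.
\end{lemma}

\begin{proof}
We first factorize the kernel. The function $y\mapsto e^{-\kappa y}h(e^y)=e^{(1-\kappa)y}/(2\cosh y)$ is a Schwartz function. By Fourier inversion there is a Schwartz function $\Lambda$ with
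\[
h(x)=\int x^{\kappa+\mathrm i\xi}\Lambda(\xi)\,d\xi\qquad(x\ge0),
\]
where $0^{\kappa+\mathrm i\xi}=0$. Put $f^\pm_\xi(x)=(x^\pm)^{\kappa+\mathrm i\xi}$ and
\[
A_1^\pm=\frac1n\sum_tv_{nt}f_\xi^\pm\{e_t(b)\},\qquad A_z^\pm=\frac1n\sum_tv_{nt}z_{nt}f_\xi^\pm\{e_t(b)\}.
\]
Let $\bar A_1^\pm$ and $\bar A_z^\pm$ be obtained by integrating $\eta_t$ out of the $t$th summand. By Fubini's theorem,
\begin{equation}\label{fact}
G_n=\int(A_z^+A_1^--A_z^-A_1^+)\Lambda\,d\xi,\qquad
\bar G_n=\int(\bar A_z^+\bar A_1^--\bar A_z^-\bar A_1^+)\Lambda\,d\xi .
\end{equation}
For each of the four averages, $M=\sqrt n(A-\bar A)$ is a normalized martingale sum, and
\begin{equation}\label{prod}
\sqrt n(A_z^\pm A_1^\mp-\bar A_z^\pm\bar A_1^\mp)=M_z^\pm A_1^\mp+\bar A_z^\pm M_1^\mp .
\end{equation}

Next we bound these factors. Integrating the derivative gives $|f^\pm_\xi(x)-f^\pm_\xi(y)|\le(1+|\xi|/\kappa)|x-y|^\kappa$. By Lemma \ref{l1}, the $t$th summand of $A$ is therefore at most $C(1+|\ve_t|^\kappa)$ in norm, and it changes by at most $C(1+|\xi|)\|b-\bar b\|^\kappa$ between $b$ and $\bar b$. Let $\|\cdot\|_*$ be the supremum norm plus the H\"older seminorm of order $\kappa/2$ in $b$. Since $E|\ve_t|^{2\kappa}<\infty$,
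\[
E\|A\|_*^2+E\|\bar A\|_*^2\le C(1+|\xi|)^2,\qquad E\|M(b)\|^2\le C .
\]

A sum of $n$ Hilbert space valued martingale differences bounded by $a$ has $r$th moment at most $C_r(a\sqrt n)^r$ (Pinelis, 1994, Theorem 3.5). Hence, for every $r\ge2$,
\[
E\|M(b)-M(\bar b)\|^r\le C_r(1+|\xi|)^r\|b-\bar b\|^{\kappa r}.
\]
Take $r$ such that $\kappa r/2$ exceeds the dimension of $b$. Kolmogorov's criterion for Banach space valued processes (Revuz and Yor, 1999, Theorem I.2.1) then bounds the $r$th moment of the H\"older seminorm of order $\kappa/2$ by $C(1+|\xi|)^r$. So $E\|M\|_*^2\le C(1+|\xi|)^2$. By \eqref{fact}, \eqref{prod} and the Cauchy--Schwarz inequality,
\[
E\|\nu_n\|_*\le C\int(1+|\xi|)^2|\Lambda(\xi)|\,d\xi<\infty .
\]
This proves the first assertion, and also $\nu_n(b_n)-\nu_n(\theta_*)=o_p(1)$.

Finally, take $b=\theta_*$ and fix $\xi$. Let $\mathring M$ be $M$ with $(v_t,z_t)$ in place of $(v_{nt},z_{nt})$. By orthogonality and Lemma \ref{l1}(ii),
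\[
E\|M-\mathring M\|^2\le CE\{r_{n1}^2(1+|\ve_1|^{2\kappa})\}\to0 .
\]
The same bound and the mean ergodic theorem give $A_1^\pm\to E\{vf^\pm_\xi(\ve^*)\}$ and $\bar A_z^\pm\to E\{vzf_\xi^\pm(\ve^*)\}$ in $L^2$. All these $L^2$ norms are bounded uniformly in $\xi$ and $n$. By dominated convergence, we may make these replacements in \eqref{prod} and integrate against $\Lambda$, with an error tending to zero in $L^1$. The result is $n^{-1/2}\sum_t\{D_t^\circ-E(D_t^\circ\mid\F_{t-1})\}$, where
\[
D_t^\circ=v_tz_tE'\{v'K(\ve_t^*,\ve^{*\prime})\}+v_tE'\{v'z'K(\ve^{*\prime},\ve_t^*)\}=D_t .
\]
This sum is $S_n$.
\end{proof}

Let $\Gamma=(\Gamma_0,\dots,\Gamma_{p+q+m})$ be the derivative of $G$ in $\beta$ at $\theta_*$, and let $\Gamma_\gamma$ consist of its last $m$ columns. Let $R_l$ be the residual of $\Gamma_{p+q+l}$ after projection on the span of $\Gamma_0,\dots,\Gamma_{p+q}$. Put
\begin{equation}\label{WS}
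W=(\langle R_i,R_j\rangle)_{i,j\le m},\qquad\Sigma=\big(E\langle R_i,D_t\rangle\langle R_j,D_t\rangle\big)_{i,j\le m}.
\end{equation}

\begin{lemma}\label{l5}
Under the conditions of Theorem \ref{th1}, the columns of $\Gamma$ are linearly independent in Case I. In Case II, $\Gamma_0=0$ and the other columns are linearly independent. In both cases $\partial_\lambda G(\theta_*)=-\Gamma_\gamma c$, and $W$ and $\Sigma$ are positive definite.
\end{lemma}

\begin{proof}
For $x>0$ let $\Psi(x)=E[|\eta^*|\dot h\{x(\eta^*\eta^{*\prime})^-\}]$. It is positive since $\eta^*$ takes both signs, and finite by the proof of Lemma \ref{l2}. At $\theta_*$, \eqref{dK} and exchangeability give $H_1=\sigma'\Psi(\sigma\sigma')$ and $H_2=-\sigma\Psi(\sigma\sigma')$. So if $d_t$ is a directional derivative of $\delta_t$ at $\theta_*$, the corresponding derivative of $G$ is
\[
\mathcal J(d)=E\big[vv'z\,\sigma\sigma'\Psi(\sigma\sigma')\,(d/\sigma-d'/\sigma')\big].
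\]
By Lemma \ref{l3}(ii) with $y=\arctan(d/\sigma)$, $\mathcal J(d)=0$ if and only if $d/\sigma$ is constant.

The derivative of $\delta_t$ in $\mu$ is $-1/\psi_0(1)$, so $\Gamma_0=0$ in Case II. The derivatives in $\gamma_l$ and $\lambda$ are $-\ve^*_{t-k-l}$ and $\sum_lc_l\ve_{t-k-l}$. Since $\ve^*_t-\ve_t$ is zero in Case I and constant in Case II, $\partial_\lambda G(\theta_*)=-\Gamma_\gamma c$. Up to additive constants, the derivatives in $\phi_i$ and $\psi_j$ are $-\phi_0(\mathsf L)^{-1}\ve_{t-i}$ and $-\psi_0(\mathsf L)^{-1}\ve_{t-j}$.

Suppose that a linear combination of the columns vanishes. Collect its coefficients for $\phi$, $\psi$ and $\gamma$ in polynomials $P_1,P_2,P_3$ that vanish at zero and have degrees at most $p,q,m$. Lemma \ref{l3}(i) gives
\[
P_1\psi_0+P_2\phi_0=-\zeta^kP_3\phi_0\psi_0 .
\]
The left side has degree at most $p+q$. If $P_3\ne0$, the right side has degree at least $k+1+\deg(\phi_0\psi_0)>p+q$. Hence $P_3=0$. By coprimality, $\phi_0$ divides $P_1$ and $\psi_0$ divides $P_2$. If $\deg\phi_0=p$, then $P_1$ is a constant multiple of $\phi_0$ that vanishes at zero, so $P_1=P_2=0$. The case $\deg\psi_0=q$ is symmetric. In Case I, the coefficient of $\Gamma_0$ then vanishes by Lemma \ref{l3}(i). This proves the independence claims. It follows that $R_1,\dots,R_m$ are linearly independent, and $W$ is positive definite.

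It remains to treat $\Sigma$. Suppose that $\langle R,D_t\rangle=0$ almost surely for some $R$ in the span of the $R_l$, and put $y=\langle R,z\rangle$. Note that $\operatorname{sgn}(x)K(x,x')=|K(x,x')|$ is symmetric in $(x,x')$. Hence
\[
0=E\{y\operatorname{sgn}(\ve^*)\langle R,D\rangle\}
=\tfrac12E\{vv'(y-y')^2|K(\ve^*,\ve^{*\prime})|\}.
\]
Given both pasts, $|K|$ has positive expectation, so $y$ is constant. Antisymmetry then gives $\langle R,\mathcal J(d)\rangle=0$ for every directional derivative $d$. But $R$ is itself of the form $\mathcal J(d)$, so $R=0$. Therefore $\Sigma$ is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Step 1: a local expansion.} Let $\beta_n\toP(\theta_*,0)$ be random, with first coordinate $\mu_n$. Put $\beta_n^\circ=(\theta_0,0)$ in Case I and $\beta_n^\circ=(\mu_n,\vartheta_0,0)$ in Case II. Then $\beta_n^\circ\toP(\theta_*,0)$. The ratio $\delta_t(\beta_n^\circ,0)/\sigma_t$ does not depend on $t$, so \eqref{key} gives $\bar G_n(\beta_n^\circ,0)=0$ exactly. Integrate $\nabla\bar G_n$ along the segment from $(\beta_n^\circ,0)$ to $(\beta_n,\lambda_n)$. Lemmas \ref{l1}(iii), \ref{l2}, \ref{l4} and \ref{l5} yield
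\begin{equation}\label{exp}
g_n(\beta_n)=\Gamma(\beta_n-\beta_n^\circ)+n^{-1/2}(S_n-\Gamma_\gamma c)+o_p(\|\beta_n-\beta_n^\circ\|+n^{-1/2}).
\end{equation}

\emph{Step 2: the estimator.} By \eqref{exp}, $\|g_n(\theta_*,0)\|=O_p(n^{-1/2})=o_p(\tau_n)$. Since $\hat\theta$ minimizes \eqref{pilot},
\[
0\le\|g_n(\hat\beta)\|\le o_p(\tau_n)+\tau_n\{B_n(\hat\theta)-B_n(\theta_*)\}.
\]
The uniform convergence in Lemmas \ref{l1}, \ref{l2} and \ref{l4} gives $G(\hat\theta)\toP0$ and $B(\hat\theta)\ge B(\theta_*)-o_p(1)$. By compactness, continuity and Lemma \ref{l3}(iii), $\hat\theta\toP\theta_*$.

The $\theta$-part of $\hat\beta^\circ$ belongs to $\Theta$, and $g_n(\hat\beta^\circ)=O_p(n^{-1/2})$ by \eqref{exp}. Comparing \eqref{pilot} at the two points and using Lemma \ref{l1}(iv), we get
\[
\|g_n(\hat\beta)\|\le O_p(n^{-1/2})+C\tau_n\|\hat\beta-\hat\beta^\circ\| .
\]
In Case II the first coordinate of $\hat\beta-\hat\beta^\circ$ is zero. So Lemma \ref{l5} gives $\|\Gamma(\hat\beta-\hat\beta^\circ)\|\ge C^{-1}\|\hat\beta-\hat\beta^\circ\|$ in both cases. Together with \eqref{exp}, this shows that
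\begin{equation}\label{rate}
\hat\beta-\hat\beta^\circ=O_p(n^{-1/2}),\qquad g_n(\hat\beta)=O_p(n^{-1/2}).
\end{equation}

\emph{Step 3: the projection.} Apply \eqref{exp} to $\hat\beta$ and to $\hat\beta+\tau_n\mathbf e_j$, and subtract. Since $\sqrt n\tau_n\to\infty$, we obtain $\hat\Gamma_j\toP\Gamma_j$ for every $j$. In Case I, $\Gamma_0\ne0$, so $\hat\Gamma_0$ is included with probability tending to one. In Case II, a shift along $\mathbf e_0$ leaves $\beta_n-\beta_n^\circ$ unchanged. Hence $\hat\Gamma_0=o_p(n^{-1/2}/\tau_n)=o_p(\tau_n)$, and $\hat\Gamma_0$ is excluded with probability tending to one.

In either case the included vectors converge to a basis of the span of $\Gamma_0,\dots,\Gamma_{p+q}$. Therefore $\hat R_l\toP R_l$.

\emph{Step 4: the pseudo-values.} Antisymmetry of $K$ gives $n^{-1}\sum_t\hat D_t=2g_n(\hat\beta)$. So the mean $\bar Z$ of the $Z_t$ has coordinates $\langle\hat R_l,g_n(\hat\beta)\rangle$. Each $R_l$ is orthogonal to $\Gamma(\hat\beta-\hat\beta^\circ)$. By \eqref{exp}, \eqref{rate} and the central limit theorem for stationary ergodic square integrable martingale differences (Billingsley, 1961),
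\begin{equation}\label{clt}
\sqrt n\bar Z=(\langle R_l,S_n\rangle)_{l=1}^m-Wc+o_p(1)\tod N(-Wc,\Sigma).
\end{equation}

By Lemma \ref{l1}, Step 2 and $Ew_t^\kappa<\infty$,
\[
\frac1n\sum_t\{|\tilde v_t-v_t|+\|\tilde z_t-z_t\|+|\hat\ve_t-\ve_t^*|^\kappa\}\toP0 .
\]
So the empirical law of $(\tilde v_t,\tilde z_t,\hat\ve_t)$ converges weakly, in probability, to the law of $(v,z,\ve^*)$. The average $n^{-1}\sum_t\langle R_i,\hat D_t\rangle\langle R_j,\hat D_t\rangle$ is the integral of a bounded continuous function against the threefold product of this empirical law. It therefore converges in probability to $\Sigma_{ij}$. Since $\|\hat D_t\|\le2$, Step 3 and \eqref{rate} give
\begin{equation}\label{var}
n^{-1}\sum_tZ_tZ_t^\top\toP\Sigma,\qquad\max_t\|Z_t\|=O_p(1).
\end{equation}

\emph{Step 5: the likelihood ratio.} By \eqref{var} and Taylor's formula, uniformly for $y$ in bounded subsets of $\mathbb R^m$,
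\[
2\sum_t\log(1+n^{-1/2}y^\top Z_t)=2y^\top\sqrt n\bar Z-y^\top\Sigma y+o_p(1).
\]
The left side is concave, $\Sigma$ is positive definite and $\sqrt n\bar Z=O_p(1)$. So with probability tending to one the left side has an interior maximizer $\hat y=O_p(1)$. The probabilities $p_t=n^{-1}(1+n^{-1/2}\hat y^\top Z_t)^{-1}$ then solve the problem defining $\ell_n$, and $\ell_n$ equals the maximum (Owen, 2001, Chapter 3). Hence
\[
\ell_n=n\bar Z^\top\Sigma^{-1}\bar Z+o_p(1),
\]
and both assertions follow from \eqref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We verify \textbf{(C2)}--\textbf{(C4)}. The first part follows Bougerol and Picard (1992) and Berkes, Horv\'ath and Kokoszka (2003). We include it to show that no centering is used.

Choose $N$ with $E\log\|\mathbf A_N\cdots\mathbf A_1\|<0$. As $\|\mathbf A_t\|\le C(1+\eta_t^2)$ has a moment of positive order, $E\|\mathbf A_N\cdots\mathbf A_1\|^\iota<1$ for all small $\iota>0$. The series
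\[
\mathbf s_t=\sum_{j\ge0}\mathbf A_{t-1}\cdots\mathbf A_{t-j}(\omega,0,\dots,0)^\top
\]
therefore converges and has a finite moment of order $\iota$. It is the stationary solution. It is ergodic, and it is a function of $\eta_{t-1}^2,\eta_{t-2}^2,\dots$.

The essential infimum $s_0$ of $\sigma_t^2$ satisfies $s_0\ge\omega+s_0\sum_jb_j$, so $\sum_jb_j<1$. Inverting $1-\sum_jb_j\mathsf L^j$ shows that $\sigma_t$ is $\F_{t-1}$-measurable, and
\[
\sqrt\omega\le\sigma_t\le C\Big(1+\sum_{j\ge1}\rho^j|\ve_{t-j}|\Big)\le Cw_{t-1}.
\]
This gives \textbf{(C2)} and \textbf{(C4)}.

Consider \textbf{(C3)}. If $\eta_t^2$ is constant, so is $\sigma_t$. A constant linear variable has $\alpha_j=0$ for $j\ge1$, since $\eta_t$ is nondegenerate.

Otherwise, choose $s_1,s_2$ in the support of $\eta_t$ with $s_1^2\ne s_2^2$, and suppose that $\sigma_t$ is linear. Then there are $\F_{t-2}$-measurable variables $U>0$ and $V$ such that
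\[
\sigma_t/\sigma_{t-1}=(U+a_1\eta_{t-1}^2)^{1/2}=V+\alpha_1\eta_{t-1}.
\]
By independence and continuity, the second equality holds almost surely with $\eta_{t-1}$ replaced by $s_1$ or by $s_2$. Thus
\[
(U+a_1s_1^2)^{1/2}-(U+a_1s_2^2)^{1/2}=\alpha_1(s_1-s_2).
\]
The left side is strictly monotone in $U$, so $U$ is a constant, the same for all $t$. Then $\log\sigma_t^2-\log\sigma_0^2$ is a sum of $t$ nondegenerate i.i.d.\ variables. Such sums are not tight, which contradicts stationarity. So $\sigma_t$ is not linear, and \textbf{(C3)} holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $n=n_j$ and $j\to\infty$. Since $|X_t|\ge1$ and the process is ergodic, the sample quantile lies in a fixed interval $[1,M_1]$ with probability tending to one. All bounds below are uniform over $\mu\in I$ and $M\in[1,M_1]$. Write $\tilde Z_t=(\ve_t-\mu)V_t$. From $\sigma_t\le C\bar w_{t-1}$ and $|\eta_t|\ge1$, we have
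\begin{equation}\label{exb}
\sigma_t(\|V_t\|+\|\partial_MV_t\|)\le C|\eta_{t-1}|,\qquad\|\tilde Z_t\|\le C|\eta_t\eta_{t-1}|,
\end{equation}
where $V_t$ is Lipschitz in $M$ and the derivative exists almost everywhere.

The event $\mathcal E_j=\{\max_{0\le t\le n}\eta_t\le y_j\}$ has probability at least $1-(n+1)/y_j^6\to1$. Put $d_j=c_*2^{-j}$ and $\bar\eta_t=\eta_tI(\eta_t\le y_j)+d_j$, so that $E\bar\eta_t=0$. On $\mathcal E_j$,
\begin{equation}\label{exd}
\sum_t\tilde Z_t=\sum_t\bar\eta_t\sigma_tV_tI(\eta_{t-1}\le y_j)-\sum_t(d_j\sigma_t+\mu)V_t .
\end{equation}
The first sum on the right is a martingale sum and is affine in $\mu$. By \eqref{exb}, it and its derivative in $M$ have $L^2$ norms at most $C\sqrt ny_j^2$. Integrating the derivative shows that it is uniformly $O_p(\sqrt ny_j^2)=o_p(nd_j)$.

From here on, expectations refer to the weights computed from the infinite past. By \eqref{exb} and dominated convergence, this changes $(\sigma_tV_t,V_t)$ by an amount that tends to zero in $L^1$ as $t\to\infty$, uniformly in $(\mu,M)$. By the uniform ergodic theorem, the last sum in \eqref{exd} equals
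\[
n\{\mathbf Q(\mu,M)+o_p(1)\}(d_j,\mu)^\top,\qquad\mathbf Q=(E\sigma_tV_t,\ EV_t),
\]
and $\mathbf Q$ is continuous.

We claim that $\mathbf Q(0,M)$ is nonsingular. Put $s=E(\sigma_t\bar w_{t-1}^{-2})/E(\bar w_{t-1}^{-2})\ge1$. The first column minus $s$ times the second has first coordinate zero. Its second coordinate is
\[
E\{\bar w_{t-2}^{-1}\sigma_{t-1}\eta_{t-1}\varphi(\sigma_{t-1}|\eta_{t-1}|)\},\qquad
\varphi(x)=\frac{(1+x^2/2)^{1/2}-s}{\max(M,x+U)},
\]
where $U=\sum_{i\ge1}\pi_i|X_{t-1-i}|$ is $\F_{t-2}$-measurable. The function $\varphi$ is strictly increasing for $x>0$. This is clear where $x+U\le M$. Elsewhere its derivative has the sign of $s+(xU/2-1)(1+x^2/2)^{-1/2}>0$. As $E\eta_t=0$,
\[
E\{\eta_{t-1}\varphi(\sigma_{t-1}|\eta_{t-1}|)\mid\F_{t-2}\}
=\sum_{i\ge1}c_*2^{-i}\{\varphi(\sigma_{t-1}y_i)-\varphi(\sigma_{t-1})\}>0,
\]
which proves the claim.

It follows that $\|\mathbf Q(\mu,M)(d_j,\mu)^\top\|\ge C^{-1}\|(d_j,\mu)\|$ for $\mu$ in a fixed neighborhood of zero. Outside that neighborhood the same bound holds for large $j$, by looking at the first coordinate. So, with probability tending to one, $\|\sum_t\tilde Z_t\|\ge C^{-1}nd_j$ for all $\mu$ and $M$.

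On $\mathcal E_j$, \eqref{exb} gives $\|\tilde Z_t\|\le C_1y_j^2$. Let $\xi$ be the vector in the direction of $\sum_t\tilde Z_t$ with length $(2C_1\sqrt ny_j^2)^{-1}$, so that $\sum_t(\xi^\top\tilde Z_t)^2\le1/4$. For any probabilities with $\sum_tp_t\tilde Z_t=0$, Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give
\[
-\sum_t\log\{(n-1)p_t\}\ge\sum_t\log(1+\xi^\top\tilde Z_t)\ge C^{-1}d_jy_j^{1/2}-\tfrac14 .
\]
The right side does not depend on $(\mu,M)$ and tends to infinity.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for L- and U-statistics. \emph{Trans. Amer. Math. Soc.} 348, 2845--2866.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.
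\item Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{J. Econometrics} 52, 115--127.
\item Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65, 1509--1526.
\item Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. \emph{Advances in Neural Information Processing Systems} 23.
\item Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.
\item Fan, Y., Liu, X., Luo, T., Rao, Y. and Li, H. (2023). Testing serial correlation in a general $d$-factor model with possible infinite variance. \emph{J. Appl. Stat.}, published online.
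\item Francq, C., Roy, R. and Zako\"ian, J.-M. (2005). Diagnostic checking in ARMA models with uncorrelated errors. \emph{J. Amer. Statist. Assoc.} 100, 532--544.
\item Godfrey, L. G. (1979). Testing the adequacy of a time series model. \emph{Biometrika} 66, 67--72.
\item Honor\'e, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics} 64, 241--278.
\item Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. \emph{J. Amer. Statist. Assoc.} 104, 1224--1232.
\item Lin, J.-W. and McLeod, A. I. (2008). Portmanteau tests for ARMA models with infinite variance. \emph{J. Time Series Anal.} 29, 600--617.
\item Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \emph{J. Econometrics} 140, 849--873.
\item Liu, X., Fan, D., Zhang, X. and Liu, C. C. (2022). Empirical likelihood-based portmanteau tests for autoregressive moving average models with possible infinite variance innovation. arXiv:2209.09704.
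\item Ljung, G. M. and Box, G. E. P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65, 297--303.
\item Ma, Y., Zhou, M., Peng, L. and Zhang, R. (2022). Test for zero median of errors in an ARMA--GARCH model. \emph{Econometric Theory} 38, 536--561.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.
\item Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edn. Springer.
\item She, R., Dai, L. and Ling, S. (2025). A two-step estimating approach for heavy-tailed AR models with general non-zero median noises. arXiv:2506.11509.
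\item Wang, Z., Qiao, X., Li, D. and Tong, H. (2025). On a new robust method of inference for general time series models. arXiv:2503.08655.
\item Zhu, K. (2016). Bootstrapping the portmanteau tests in weak auto-regressive moving average models. \emph{J. R. Stat. Soc. B} 78, 463--485.
\item Zhu, K. and Ling, S. (2015). LADE-based inference for ARMA models with unspecified and heavy-tailed heteroscedastic noises. \emph{J. Amer. Statist. Assoc.} 110, 784--794.
\end{list}}

\end{document}
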